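Claude

*Autonomous unpublished manuscript*

Research article

# Sharp query lower bounds for deterministic smoothing Newton and tensor methods for finite minimax problems

**Abstract:** Smoothing Newton methods for finite minimax problems, truncated or not, use the values of all components and weighted sums of their derivatives. This paper determines what deterministic methods can achieve with this information when the components are affine and numerous. A method may evaluate all components at $T$ points besides the initial one. It may also request $Q$ exact weighted sums of the tensor powers of the component gradients, up to order $p\ge2$, with arbitrary adaptive weights. This covers the full Hessian matrices of the hyperbolic and exponential smoothing functions. Let $s=2\lfloor p/2\rfloor$. For linear Chebyshev problems with $m$ residuals and $n\ge2$ variables, with $n$, $p$ and $Q\ge n+p$ fixed, the best approximation ratio is $\Theta(m^{1/s})$ for $T\le n-2$, $\Theta(m^{1/(2s)})$ for $T=n-1$, and $1$ for $T\ge n$. For normalized affine problems with $m$ above a polynomial threshold, the number of iterations needed for accuracy $\varepsilon$ is $\min\{n,\varepsilon^{-2/3}\}$ up to logarithmic factors, at every fixed order $p$. The restriction to deterministic methods is shown to be necessary.

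**Keywords:** finite minimax problems; Chebyshev approximation; hyperbolic smoothing; truncated Newton method; oracle complexity

**Mathematics Subject Classification:** 90C47, 90C60, 68Q17

## 1. Introduction

The subject of this paper is the finite minimax problem

$$\min_{x\in\mathbb R^n} f(x):=\max_{i\in I}f_i(x),\qquad I=\{1,\dots,m\},\tag{1.1}$$

with affine components and large $m$, together with the linear Chebyshev problem

$$\min_{x\in\mathbb R^n} f(x):=\max_{i\in I}|r_i(x)|,\qquad r_i(x)=\langle a_i,x\rangle+b_i.\tag{1.2}$$

The latter is an instance of (1.1) with the $2m$ components $\pm r_i$. Lower bounds for these problems also hold for every larger class of smooth components.

Smoothing methods replace $f$ by a differentiable function. Li [1] introduced the exponential aggregate function, Polak et al. [2] adapted its parameter during the iteration, and Xiao and Yu [3] truncated it to the components near the maximum. Bagirov et al. [4] used the hyperbolic function $\varphi_\tau(y)=(y+\sqrt{y^2+\tau^2})/2$ instead. Zhao and Tang [5] combined the last two ideas and applied Newton steps to

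$$\bar\Phi_\tau(x,t)=t+\sum_{i\in\bar I}\varphi_\tau(f_i(x)-t),\tag{1.3}$$

where $\bar I$ contains the components within $\mu$ of the maximum. Their convergence results are asymptotic. Six of their eight test problems are maxima of absolute values, and two have the form (1.2).

One may try to improve such a method by changing the smoothing function, the truncation rule, the parameters or the step, or by using derivatives of higher order. All these variants obtain the same two kinds of information: the vector of component values at a point, and weighted sums of tensor powers of the component gradients. This paper asks how far such information can go.

Earlier lower bounds fall into three groups. The first concerns methods that follow a central path [6, 7], and it restricts the trajectory of the method. The second concerns local oracles, either for a single function [8, 9] or for one component at a time [10, 11]. In particular, Carmon et al. [9] proved a lower bound for an oracle that reveals $f$ on a small ball. These bounds rely on an oracle that does not see part of the problem, whereas the Hessian of an untruncated smoothing function depends on every component.

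The third group is the closest to this paper. Kornowski and Shamir [12] proved that deterministic methods using products with the matrix $A$ of component gradients and with $A^T$ need $\tilde\Omega(\varepsilon^{-2/3})$ queries to reach accuracy $\varepsilon$. Karmarkar et al. [13] matched this bound, and Wu and Fang [14] proved randomized lower bounds for the saddle-point gap. These results concern first-order information. The construction in [12] hides directions from a bounded number of vectors per query. A Hessian $A^TWA$ acts on all directions at once, so that argument does not apply to it. To the best of our knowledge, no lower bound of this kind was known for full Hessian matrices with arbitrary weights, or for higher derivatives.

The contributions are as follows. Throughout, $p\ge2$ is the order of the derivatives and $s=2\lfloor p/2\rfloor$.

- For (1.2), the best approximation ratio of a deterministic method is determined for every number of evaluation points, up to a factor polynomial in $n$ and in the number $Q\ge n+p$ of derivative queries (Theorem 2). For $p=2$ and large $m$, one least-squares solve gives the ratio $\sqrt m$. After $n-2$ further Newton iterations of any kind, the worst-case ratio is still of order $\sqrt m$. After $n-1$ the best possible order is $m^{1/4}$, and after $n$ the problem can be solved exactly.
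- For normalized affine problems (1.1) with polynomially many components, derivatives of any fixed order improve the deterministic iteration complexity of first-order methods by at most logarithmic factors (Theorem 3). This extends the Euclidean lower bound of [12] to all orders, without a logarithmic loss but with a larger $m$.
- With $O(\log^2m)$ random evaluation points, Hessians give the ratio $4\sqrt{n+1}$ (Proposition 2). Together with Theorem 1, this separates deterministic from randomized methods exponentially.

These results count queries, not arithmetic operations. They concern values of $m$ far larger than those in the experiments of [5].

The main tool is Proposition 1. It allows an adversary to insert a large component among many small ones without changing any derivative that has already been reported. Its proof draws on moment matching with a Gaussian, as in statistical query lower bounds [15], on the row reweighting lemma of Cohen et al. [16], and on the topological correction of approximate moments, as in the theory of designs [17]. The difficulty here is that the moments must be preserved exactly, against adaptive weights of unbounded range.

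Section 2 fixes the query model and collects two lemmas. Section 3 proves the insertion result, and Section 4 builds the hard problem. Section 5 derives the optimal bounds, Section 6 treats randomization, and Section 7 concludes.

## 2. Preliminaries

The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $f^*=\min f$. The letter $C$ denotes positive constants that depend only on $p$ and may change between occurrences.

**Definition 1.** Let $f_i(x)=\langle a_i,x\rangle+b_i$, where the values $b_i$ at the initial point $0$ are known.

- A *value query* names $x\in\mathbb R^n$ and returns $(f_i(x))_{i\in I}$.
- A *derivative query* names $w\in\mathbb R^m$ and returns $\sum_iw_ia_i^{\otimes k}$ for $k=1,\dots,p$. Equivalently, it returns $\sum_iw_iP(a_i)$ for all polynomials $P$ of degree at most $p$.

For (1.2), the queries refer to the residuals $r_i$.

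**Definition 2.** A *$(T,Q)$-method* is a deterministic procedure that makes at most $T$ value queries and $Q$ derivative queries, in any order, and then outputs a point $\hat x$. Each query and the output may be any function of $b$ and the earlier replies. The number $\Gamma^*(T,Q)$ is the infimum of all $\Gamma\ge1$ for which some $(T,Q)$-method guarantees $f(\hat x)\le\Gamma f^*$ on all problems (1.2) of the given size.

**Remark 1.** Apart from the gradient of $t$, the $k$th derivative of (1.3) is

$$\sum_{i\in\bar I}\varphi_\tau^{(k)}(f_i(x)-t)\,(a_i,-1)^{\otimes k}.$$

Once the values are known, it costs one derivative query, whatever the choice of $\bar I$ and $\tau$. The derivatives of the aggregate function are obtained from the query $w_i=e^{f_i(x)/\mu}$. A single gradient $a_i$ costs one derivative query, and an entire line search costs one value query. Finally, a derivative query with weights $w^\pm$ on the components $\pm r_i$ is answered by the two queries $w^+\pm w^-$ on the residuals. Hence the methods of [2, 3, 5], applied to affine components, are covered by Definition 2.

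Let $\nu$ be the Gauss–Hermite quadrature rule with $p+1$ nodes [18]. It is a finitely supported probability measure on an interval $[-c_0,c_0]$, with $c_0$ depending only on $p$. Its moments up to order $2p$ are those of the standard normal law.

Let $H\ne\{0\}$ be a subspace of $\mathbb R^n$. A random vector $\xi$ is *$H$-standard* if its coordinates in some orthonormal basis of $H$ are independent with law $\nu$. Polynomials in $\xi$ of degree at most $2p$ then have their Gaussian expectations, whichever basis is used.

Let $h$ be the vector of orthonormal Hermite polynomials on $H$ of total degrees $1,\dots,p$. It has at most $N:=(n+1)^p$ entries, and its Jacobian is denoted by $h'$. For $H$-standard $\xi$,

$$\mathbb E\,h(\xi)=0,\qquad \mathbb E\,h(\xi)h(\xi)^T=\mathbf I,\qquad \mathbb E\,h'(\xi)h'(\xi)^T\succeq\mathbf I.\tag{2.1}$$

The last matrix is diagonal, with the degrees as its entries.

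**Lemma 1.** *For $\xi,\eta\in H$ and $0\le k\le p$,*

$$\|h^{(k)}(\xi)[\eta,\dots,\eta]\|\le C\,(n+\|\xi\|^2)^{(p-k)/2}\|\eta\|^k.$$

*Proof.* Changing the orthonormal basis of $H$ multiplies $h$ by an orthogonal matrix. We may therefore assume that $\eta$ lies along the first basis vector. The univariate polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$, so the square of the left side is at most

$$p^k\|\eta\|^{2k}\sum_{|\mathbf j|\le p-k}h_{\mathbf j}(\xi)^2.$$

A product $h_{\mathbf j}$ has at most $p$ factors different from $1$, so $h_{\mathbf j}(\xi)^2\le C\prod_l(1+\xi_l^2)^{j_l}$. The sum of the latter products over $|\mathbf j|=d$ is at most $(n+\|\xi\|^2)^d$. ∎

**Lemma 2** ([16]). *Let $\psi_i\in\mathbb R^D$ be finitely many vectors, and let $\theta>0$. There are numbers $\rho_i\in[0,1]$, all but at most $D/\theta$ of them equal to $1$, and an isomorphism $G$ from $\operatorname{span}\{\rho_i\psi_i\}$ onto some $\mathbb R^d$, $0\le d\le D$, such that the vectors $\phi_i=G(\rho_i\psi_i)$ satisfy*

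$$\sum_i\phi_i\phi_i^T=\mathbf I,\qquad\|\phi_i\|^2\le\theta.$$

*Proof.* We include a short argument. For $\lambda>0$, put $\Sigma=\lambda\mathbf I+\sum_ie^{t_i}\psi_i\psi_i^T$. The function $\log\det\Sigma-\theta\sum_it_i$ attains its minimum on $t\le0$. At a minimizer, $e^{t_i}\psi_i^T\Sigma^{-1}\psi_i\le\theta$, with equality if $t_i<0$. These numbers sum to at most $D$, so at most $D/\theta$ of the $t_i$ are negative. Moreover, $e^{t_i}\psi_i\psi_i^T\preceq\theta\Sigma$.

Let $\lambda\to0$ along a sequence on which each $e^{t_i}$ converges, say to $\rho_i^2$. Then $\rho_i^2\psi_i\psi_i^T\preceq\theta\sum_l\rho_l^2\psi_l\psi_l^T$. Choose $G$ to normalize the last sum to the identity on its range. ∎

## 3. Hiding components from aggregated derivatives

In the following game, an adversary reports on vectors $a_i\in\mathbb R^n$, $i\in J$, which it has not yet chosen.

**Definition 3.** Fix an integer $K\ge1$ and a number $R\ge n^2$. Initially $V=\{0\}$ and $H=\mathbb R^n$. In each of $K$ rounds, a player names

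- a weight vector $w\in\mathbb R^J$;
- a vector $z\in H$ with $\|z\|\le R$;
- a vector $e\in H$ that is zero or has unit length, with $e=0$ if $\dim H=1$.

The adversary announces the numbers $\langle a_i,e\rangle$, $i\in J$, and the tensors $\sum_iw_ia_i^{\otimes k}$, $1\le k\le p$. Then $V$ is replaced by $V+\mathbb Re$, and $H$ by its orthogonal complement.

**Proposition 1.** *Let $\delta=(c_0+1)\sqrt n$. If $|J|\ge CK^6n^{3p-3}R^s$ for a sufficiently large $C$, the adversary can play so that, at the end, there are vectors $a_i$ that reproduce all announcements exactly and have the following properties:*

*(i) each $a_i$ is within distance $\delta$ of $\lambda z$ for some named $z$ and some $\lambda\in[-1,1]$;*

*(ii) each named $z$ is within distance $\delta$ of some $a_i$.*

The adversary will leave most vectors undetermined and report their expected contributions. It also keeps a reserve of determined vectors. Small movements of this reserve cancel the error made when further vectors are determined.

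We first fix the parameters. By Lemma 1, there are numbers $L_1=Cn^{(p-1)/2}\ge1$ and $L_2=Cn^{(p-2)/2}\ge1$ such that

$$\|h'(\xi)\|\le L_1,\qquad\|h''(\xi)[\eta,\eta]\|\le L_2\|\eta\|^2\qquad\text{for }\|\xi\|\le\delta.$$

Next, expand $h(\lambda z)$ at $0$ and apply Lemma 1. For $\|z\|\le R$ and $|\lambda|\le1$, there is $C_1$, depending only on $p$, such that

$$\Big\|h(\lambda z)-\mathbf 1_{\{p\text{ odd}\}}\frac{\lambda^p}{p!}h^{(p)}(0)[z,\dots,z]\Big\|\le C_1\sqrt n\,R^s.\tag{3.1}$$

With a small constant $c=c(p)\in(0,1)$, set

$$D=K(n+1)^{p-1},\qquad\alpha=\frac1{16K},\qquad\theta=\frac{c}{K^4n^{2p-2}R^s},\qquad\beta=\frac{\alpha^{3/2}}{16L_1L_2\sqrt\theta}.$$

Then $\beta^2\ge KnR^s/(Cc)$. Since $R^s\ge n^{2p-2}\ge n^p$, we also have

$$\theta DnL_1^4\le CcK^{-3},\qquad DN\le CKnR^s,\qquad(D+1)^2\theta nR^{2s}\le Cc\,nR^s.$$

Thus $c$ can be fixed so that

$$16\,\theta DnL_1^4\le\alpha,\qquad 2\sqrt{DN}\le\frac\beta2,\qquad C_1(D+1)\sqrt{\theta n}\,R^s\le\frac\beta2.\tag{3.2}$$

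The hypothesis on $|J|$ then gives

$$K\,(D+1+D/\theta)\le|J|/4.\tag{3.3}$$

A *state* of the adversary consists of a partition $J=F\cup S\cup U$ into frozen, reserve and undetermined indices. Each $i\in F\cup S$ has a vector $a_i$, whose projection on $V$ is denoted by $v_i$. Each $i\in U$ has only a vector $v_i\in V$. For a polynomial $P$ of degree at most $p$, put

$$\Lambda_i(P)=\begin{cases}P(a_i),&i\in F\cup S,\\ \mathbb E\,P(v_i+\xi),\quad \xi\ H\text{-standard},&i\in U.\end{cases}$$

For $i\in S\cup U$, let $\psi_i\in\mathbb R^D$ list the products $w_i\,v_i^{\mathbf j}$, padded with zeros. Here $w$ runs over the weight vectors named so far, and $v^{\mathbf j}$ over the monomials of degree at most $p-1$.

**Definition 4.** A state is *admissible* if the following hold.

(A1) For every earlier $e$, the announced numbers are $\langle v_i,e\rangle$.

(A2) For every earlier $w$ and every $P$, the announced value of $\sum_iw_iP(a_i)$ is $\sum_iw_i\Lambda_i(P)$.

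(A3) The family $(\psi_i)_{i\in S\cup U}$ has numbers $\rho_i$ and vectors $\phi_i$ as in Lemma 2, with $\rho_i=1$ on $U$. For $i\in S$, the vector $\xi_i=a_i-v_i$ has norm at most $c_0\sqrt n$. The linear map

$$\mathcal L:(\eta_i)_{i\in S}\in H^S\mapsto\sum_{i\in S}\phi_i\,\big(h'(\xi_i)\eta_i\big)^T$$

satisfies $\mathcal L\mathcal L^*\succeq\frac\alpha2\mathbf I$ for the Frobenius inner product.

The initial state has $U=J$ and $v_i=0$. It is admissible, because all $\psi_i$ vanish and $d=0$.

**Lemma 3.** *Consider an admissible state. For $i\in U$, let $\chi_i$ be a finitely supported, possibly constant, random vector in $H$, and put $y_i=\mathbb E\,h(\chi_i)$. Suppose that $Y=\sum_{i\in U}\phi_iy_i^T$ satisfies $\|Y\|_F\le\beta$. Then the vectors $a_i$, $i\in S$, can be moved by vectors in $H$ of norm at most $1$ so that (A2) holds with $\mathbb E\,P(v_i+\chi_i)$ in place of $\Lambda_i(P)$ for all $i\in U$.*

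*Proof.* For $v\in V$ and $\xi\in H$, expansion in Hermite polynomials gives

$$P(v+\xi)=P_0(v)+\langle P_1(v),h(\xi)\rangle,$$

where $P_1$ is a polynomial map of degree at most $p-1$. Suppose that $a_i$ is moved by $\rho_i\eta_i$ for $i\in S$. The total change in each sum in (A2) is then a linear function of the matrix

$$\sum_{i\in U}\psi_iy_i^T+\sum_{i\in S}\psi_i\big(h(\xi_i+\rho_i\eta_i)-h(\xi_i)\big)^T.$$

It suffices to make this matrix zero. If $\|\eta_i\|\le1$, Taylor's formula gives

$$h(\xi_i+\rho_i\eta_i)-h(\xi_i)=\rho_i\big(h'(\xi_i)\eta_i+q_i\big),\qquad\|q_i\|\le L_2\|\eta_i\|^2.$$

Here $q_i$ is continuous in $\eta_i$, and we take $q_i=0$ if $\rho_i=0$. After applying $G$, the equation to be solved is

$$Y+\mathcal L\eta+\sum_{i\in S}\phi_iq_i^T=0.\tag{3.4}$$

For $\|X\|_F\le2\beta$, let $\eta=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}X$, so that $\mathcal L\eta=X$. By (A3) and $\|\phi_i\|\le\sqrt\theta$,

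$$\sum_{i\in S}\|\eta_i\|^2\le\frac{8\beta^2}\alpha,\qquad\|\eta_i\|\le L_1\sqrt\theta\,\frac{4\beta}\alpha=\frac{\sqrt\alpha}{4L_2}\le1.$$

Since $\sum_{i\in S}\phi_i\phi_i^T\preceq\mathbf I$,

$$\Big\|\sum_{i\in S}\phi_iq_i^T\Big\|_F\le\Big(\sum_{i\in S}\|q_i\|^2\Big)^{1/2}\le L_2\cdot\frac{\sqrt\alpha}{4L_2}\cdot\frac{\sqrt8\,\beta}{\sqrt\alpha}\le\beta.$$

Hence $X\mapsto-Y-\sum_i\phi_iq_i^T$ maps the ball of radius $2\beta$ continuously into itself. By Brouwer's theorem it has a fixed point, which solves (3.4). ∎

In the next algorithm, a superscript $+$ marks the objects of the new state. In particular, $H^+=H\cap e^\perp$.

---

**Algorithm 1.** The adversary's reply to $(w,z,e)$

**Step 1.** If $p$ is even, let $B$ consist of one index $i\in U$, with $\lambda_i=1$. If $p$ is odd, let $B$ consist of $D+1$ indices of $U$, and choose $\lambda_i\in[-1,1]$, one of them equal to $1$, with $\sum_{i\in B}\lambda_i^p\phi_i=0$. Set $a_i=v_i+\lambda_iz$ for $i\in B$.

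**Step 2.** For each $i\in U\setminus B$, draw independently a number $\zeta_i$ with law $\nu$, an $H^+$-standard vector $\xi_i^+$, and $\omega_i\in\{0,1\}$ with mean $\alpha$. Set $v_i^+=v_i+\zeta_ie$.

**Step 3.** For $i\in U\setminus B$, form $\psi_i^+$ from $v_i^+$ and all weights, including $w$. Apply Lemma 2 to obtain $\rho_i^+$ and $\phi_i^+$. Set

$$S^+=\{i\in U\setminus B:\rho_i^+<1\text{ or }\omega_i=1\},\qquad U^+=U\setminus(B\cup S^+),$$

and $a_i=v_i^++\xi_i^+$ for $i\in S^+$. Fix an outcome of Step 2 that satisfies Lemma 4 below.

**Step 4.** Apply Lemma 3 to the old state with

$$\chi_i=\begin{cases}\lambda_iz,&i\in B,\\ \zeta_ie+\xi_i^+,&i\in S^+,\\ \zeta_ie+\xi,\quad\xi\text{ a fresh }H^+\text{-standard vector},&i\in U^+.\end{cases}$$

Set $F^+=F\cup S\cup B$.

**Step 5.** Announce the inner products and tensors that (A1) and (A2) prescribe for $e$ and $w$ in the new state.

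---

For odd $p$, the numbers $\lambda_i$ in Step 1 exist because any $D+1$ of the vectors $\phi_i$ are linearly dependent. One scales a dependence so that a coefficient of largest modulus equals $1$, and takes real $p$th roots.

**Lemma 4.** *Suppose that the old state is admissible and $|U|\ge D+1$. With positive probability, the following hold simultaneously:*

*(i) the vectors $\chi_i$ of Step 4 satisfy $\|Y\|_F\le\beta$;*

*(ii) $\mathcal L^+(\mathcal L^+)^*\succeq\frac\alpha2\mathbf I$;*

*(iii) $|S^+|\le D/\theta+4\alpha|J|$.*

*Proof.* We show that each assertion fails with probability at most $1/4$.

(i) By (3.1) and Step 1, the indices in $B$ contribute to $Y$ a matrix of norm at most $(D+1)\sqrt\theta\,C_1\sqrt nR^s\le\beta/2$. Now consider

$$Z=\sum_{i\in U\setminus B}\phi_i\,h(\zeta_ie+\xi_i^+)^T.$$

The vectors $\zeta_ie+\xi_i^+$ are independent and $H$-standard. Hence (2.1) gives $\mathbb E\|Z\|_F^2\le N\sum_i\|\phi_i\|^2\le DN$.

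The set $S^+$ depends only on $\zeta$ and $\omega$. The contribution of $U\setminus B$ to $Y$ is therefore the conditional expectation of $Z$ given $\zeta$, $\omega$ and $(\xi_i^+)_{i\in S^+}$. By the inequalities of Jensen and Markov, its norm is at most $2\sqrt{DN}\le\beta/2$ with probability at least $3/4$.

(ii) Condition on $\zeta$, which determines the $\phi_i^+$. Let $M_i$ be the Jacobian at $\xi_i^+$ of the Hermite vector of $H^+$. Then

$$\mathcal L^+(\mathcal L^+)^*\succeq W:=\sum_{i\in U\setminus B}\omega_i\,\big(\phi_i^+\phi_i^{+T}\big)\otimes\big(M_iM_i^T\big).$$

The terms are independent, and $\mathbb EW\succeq\alpha\mathbf I$ by (2.1). Each $M_i$ has rank at most $n$ and norm at most $L_1$. Thus, by (3.2),

$$\mathbb E\|W-\mathbb EW\|_F^2\le\alpha\,nL_1^4\sum_i\|\phi_i^+\|^4\le\alpha\,nL_1^4\,\theta D\le\frac{\alpha^2}{16}.$$

Consequently, $\|W-\mathbb EW\|_F\le\alpha/2$ with probability at least $3/4$.

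(iii) This follows from Lemma 2 and Markov's inequality for $\sum_i\omega_i$. ∎

*Proof of Proposition 1.* By Lemmas 3 and 4, Algorithm 1 turns an admissible state into an admissible state. Note that Step 4 moves vectors only within the old $H$, so it preserves the earlier inner products.

Each round removes at most $D+1+D/\theta+4\alpha|J|$ indices from $U$. By (3.3), we always have $|U|\ge|J|/2\ge D+1$, so all $K$ rounds can be played.

After the last round, draw independent $H$-standard vectors $\xi_i$ and set $a_i=v_i+\xi_i$ for $i\in U$. As in Lemma 4(i), some outcome satisfies $\|\sum_{i\in U}\phi_ih(\xi_i)^T\|_F\le\beta$. A final application of Lemma 3 makes all announcements exact.

A vector chosen in Step 1 differs from $\lambda_iz$ by $v_i$, whose norm is at most $c_0\sqrt n$, and it is never moved. Every other vector is first given coordinates of modulus at most $c_0$ in some orthonormal basis. It is then moved at most once, by at most $1$, so its final norm is at most $\delta$. This proves (i) and (ii). ∎

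## 4. A hard Chebyshev problem

It remains to choose the inserted vectors $z$. They will form a chain of differences, in the spirit of the resisting oracles in [8, 12]. The sign choice in the next lemma keeps the solution small while using only one dimension per value query.

**Lemma 5.** *Let $n\ge2$, $H_0=\mathbb R^n$, and let $u_0$ be a unit vector. Suppose that unit vectors $e_k\in H_{k-1}$, $k=1,\dots,n-1$, are presented one at a time, and put $H_k=H_{k-1}\cap e_k^\perp$. One can answer each $e_k$ with a vector $z_k\in H_{k-1}$, $\|z_k\|\le\sqrt2$, so that the following hold at the end:*

*(i) the vector $u=u_0-\sum_kz_k$ lies in $H_{n-1}$, and $1\le\|u\|\le\sqrt2$;*

*(ii) there is $x^\circ$ with $\|x^\circ\|\le\sqrt{2n}$, $\langle u_0,x^\circ\rangle=1$ and $\langle z_k,x^\circ\rangle=0$ for all $k$.*

*Proof.* We maintain vectors $u_k\in H_k$ and linear maps $E_k:H_k\to\mathbb R^n$, with $E_0=\mathbf I$. For a unit vector $g_k\in H_k$ specified below, set

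$$c_k=\langle u_{k-1},e_k\rangle,\qquad z_k=c_k(e_k-g_k),\qquad u_k=u_{k-1}-z_k,$$

$$E_ky=E_{k-1}\big(y+\langle g_k,y\rangle e_k\big)\qquad(y\in H_k).$$

Then $u_k\in H_k$. By induction, the projection of $E_ky$ on $H_{k-1}$ is $y+\langle g_k,y\rangle e_k$, and its projection on $H_k$ is $y$. It follows that $\langle z_k,E_ky\rangle=0$, and inductively that $\langle z_j,E_ky\rangle=0$ for all $j\le k$. Direct expansion gives

$$\|u_k\|^2=\|u_{k-1}\|^2+2c_k\langle u_{k-1},g_k\rangle,$$

$$\|E_k\|_F^2=\|E_{k-1}\|_F^2+2\langle E_{k-1}g_k,E_{k-1}e_k\rangle.$$

For $k\le n-2$, we have $\dim H_k\ge2$. Choose $g_k\perp u_{k-1}$, with the sign for which $\langle E_{k-1}g_k,E_{k-1}e_k\rangle\le0$. Then $\|u_k\|=1$ and $\|E_k\|_F^2\le n$.

For $k=n-1$, choose the sign of $g_k$ so that $c_k\langle u_{k-1},g_k\rangle\ge0$. Since $e_k\perp g_k$, neither squared norm more than doubles. Hence $u=u_{n-1}$ satisfies (i), and $\|E_{n-1}\|_F^2\le2n$.

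Finally, let $x^\circ=E_{n-1}u/\|u\|^2$. This point is orthogonal to every $z_k$ and satisfies $\langle u,x^\circ\rangle=1$, which gives (ii). ∎

**Theorem 1.** *For every $p\ge2$ there is a constant $C_p$ with the following property. Let $n\ge2$, $Q\ge0$, $\Gamma\ge1$, and*

$$m_0=C_p\,(n+Q)^6\,n^{6p-4}.$$

*(i) If $m\ge m_0\Gamma^s$, then for every $(n-2,Q)$-method there is a problem (1.2), with $\|a_i\|\le2$ and with a minimizer of norm at most $\sqrt{2n}$, on which*

$$f^*=\frac1{4n\Gamma},\qquad f(\hat x)>\frac1{2n}.$$

*(ii) If $m\ge m_0\Gamma^{2s}$, then for every $(n-1,Q)$-method there is a problem (1.2) on which $f(\hat x)>\Gamma f^*$.*

*Proof.* Put

$$\gamma=\frac1{4n\Gamma},\qquad\kappa=\frac\gamma{\sqrt{2n}},\qquad\sigma=\frac\kappa{\delta\sqrt n}.$$

Fix a unit vector $u_0$. The problem has the $n+2$ fixed residuals

$$1-\langle u_0,x\rangle,\qquad\gamma,\qquad\kappa x_1,\ \dots,\ \kappa x_n.$$

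The other residuals are $\sigma\langle\tilde a_i,x\rangle$, $i\in J$, where $|J|=m-n-2$ and the $\tilde a_i$ are supplied by Proposition 1.

We take $K=n+Q$, with $R=2/\sigma$ in case (i) and $R=6\Gamma/\sigma$ in case (ii). Since $1/\sigma=4\sqrt2(c_0+1)n^{5/2}\Gamma$, we have $R\ge n^2$. Since also $3p-3+5s/2\le6p-4$, the hypothesis on $|J|$ holds when $C_p$ is large enough.

In case (i), treat the output as one more value query. Adding ignored queries if necessary, we may assume in both cases that there are exactly $n-1$ value queries. The method is simulated as follows.

- For a derivative query $w$, play the round $(w|_J,0,0)$. Rescale the announced tensors and add the contribution of the fixed residuals.
- For the $k$th value query, choose a unit vector $e_k\in H_{k-1}$ such that the query lies in $\operatorname{span}(e_1,\dots,e_k)$. Obtain $z_k$ from Lemma 5 and play $(0,z_k/\sigma,e_k)$. The inner products announced so far determine the reply.

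In case (ii), play one more round $(0,4\Gamma u/\sigma,0)$ if the output satisfies $|\langle u,\hat x\rangle|>1/2$. Any unused rounds are $(0,0,0)$. By Proposition 1, all replies are correct for one problem. The method is deterministic, so it outputs $\hat x$ on that problem.

Let $z/\sigma$ be a vector named in the game. Some $a_i=\sigma\tilde a_i$ satisfies $\|a_i-z\|\le\sigma\delta=\kappa/\sqrt n$, and hence $\|a_i-z\|_1\le\kappa$. The fixed residuals give $\kappa\|x\|_\infty\le f(x)$. Therefore

$$|\langle z,x\rangle|\le|\langle a_i,x\rangle|+\kappa\|x\|_\infty\le2f(x)\qquad\text{for all }x.\tag{4.1}$$

Since $1-\langle u,x\rangle=1-\langle u_0,x\rangle+\sum_k\langle z_k,x\rangle$, it follows that

$$|1-\langle u,x\rangle|\le(2n-1)f(x).\tag{4.2}$$

Suppose first that the extra round was not played. All named vectors are then orthogonal to $x^\circ$. By Proposition 1(i), every residual with index in $J$ has modulus at most $(\kappa/\sqrt n)\|x^\circ\|\le\gamma$ at $x^\circ$. The fixed residuals also have modulus at most $\gamma$ there, and one of them is the constant $\gamma$. Thus $x^\circ$ is a minimizer and $f^*=\gamma$. Moreover, all gradients have norm at most $\sqrt2+\kappa\le2$.

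In case (i), $\hat x$ lies in $\operatorname{span}(e_1,\dots,e_{n-1})$, which is orthogonal to $u$. So (4.2) gives $f(\hat x)\ge1/(2n-1)$. In case (ii), $|\langle u,\hat x\rangle|\le1/2$, and (4.2) gives $f(\hat x)>1/(4n)=\Gamma f^*$.

If the extra round was played, then (4.1) with $z=4\Gamma u$ gives $f(\hat x)>\Gamma$, whereas $f^*\le f(0)=1$. ∎

**Remark 2.** The function just constructed is coercive, and its components are affine. It therefore satisfies Assumptions 1 and 2 of [5].

## 5. Optimal approximation ratios and iteration counts

We now show that both exponents of $m$ in Theorem 1 are exact.

**Theorem 2.** *Let $n\ge2$, $p\ge2$ and $Q\ge n+p$, and let $m_0$ be as in Theorem 1. Then*

$$\begin{aligned}(m/m_0)^{1/s}&\le\Gamma^*(T,Q)\le m^{1/s}&&\text{for }0\le T\le n-2,\\ (m/m_0)^{1/(2s)}&\le\Gamma^*(T,Q)\le(2n+1)\,m^{1/(2s)}&&\text{for }T=n-1,\end{aligned}$$

*and $\Gamma^*(T,Q)=1$ for $T\ge n$.*

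*Proof.* The lower bounds follow from Theorem 1 if $m\ge m_0$, and they are trivial otherwise. For the upper bounds, write $r(x)=Ax+b$.

*Case 1: $T\le n-2$.* The derivative queries $w_i=b_i^{s-k}$, $k=1,\dots,s$, determine the polynomial $\sum_ir_i(x)^s$. Let $\hat x$ minimize it, and let $x^*$ minimize $f$. Then

$$f(\hat x)\le\|r(\hat x)\|_s\le\|r(x^*)\|_s\le m^{1/s}f^*.$$

*Case 2: $T=n-1$.* Query the first $n-1$ coordinate vectors. Let $L$ be the span of $b$ and the first $n-1$ columns of $A$, and let $y$ be the last column.

Choose a set $B$ of $\dim L\le n$ rows on which a basis of $L$ has the largest absolute determinant. By Cramer's rule, $\|\ell\|_\infty\le n\max_{i\in B}|\ell_i|$ for all $\ell\in L$. Read these rows with at most $n$ derivative queries, and let $\bar y\in L$ agree with $y$ on $B$. Then

$$r(x)=\ell(x)+x_n(y-\bar y),$$

where $\ell(x)\in L$ is a known affine map that agrees with $r(x)$ on $B$. Hence $\|\ell(x)\|_\infty\le nf(x)$ and $|x_n|\,\|y-\bar y\|_\infty\le(n+1)f(x)$. The function

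$$g(x)=\|\ell(x)\|_\infty+|x_n|\,\|y-\bar y\|_\infty$$

therefore satisfies $f\le g\le(2n+1)f$.

The $s$ derivative queries $w_i=\bar y_i^{\,s-k}$, $k=1,\dots,s$, determine $\|y-\bar y\|_s$. The number $m^{-1/(2s)}\|y-\bar y\|_s$ is within a factor $m^{1/(2s)}$ of $\|y-\bar y\|_\infty$. Substitute it for $\|y-\bar y\|_\infty$ in $g$, and let $\hat x$ minimize the resulting function. The substitution multiplies one of the two nonnegative terms of $g$ by a constant in $[m^{-1/(2s)},m^{1/(2s)}]$. Thus $g(\hat x)\le m^{1/(2s)}\min g$, and the bound follows.

*Case 3: $T\ge n$.* The values at the coordinate vectors determine $A$. ∎

The upper bound in Case 1 is the classical comparison of the $\ell_s$ and $\ell_\infty$ norms, and it needs no value query. Theorem 2 shows that it remains optimal in $m$ after $n-2$ value queries. It also shows that an odd order $p$ gives the same exponents as the order $p-1$.

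We turn to additive accuracy. Let $\mathcal A$ be the class of affine problems (1.1) that satisfy $\|a_i\|\le1$ and have a minimizer in the unit ball. Fix $q\ge1$, and let an *iteration* consist of one value query and at most $q$ derivative queries. Let $\mathcal N(\varepsilon)$ be the least number of iterations in which a deterministic method guarantees $f(\hat x)-f^*\le\varepsilon$ on $\mathcal A$.

**Theorem 3.** *Let $p\ge2$, $n\ge2$, $0<\varepsilon\le1/40$ and $\bar n=\min\{n,\lfloor(12\varepsilon)^{-2/3}\rfloor\}$. There is a constant $C_{p,q}$ such that, if $m\ge C_{p,q}\,\bar n^{6p+2}$, then*

$$\bar n-1\le\mathcal N(\varepsilon)\le\min\{n,\ \tilde O(\varepsilon^{-2/3})\}.$$

*Here $\tilde O$ hides factors polylogarithmic in $m$, $n$ and $1/\varepsilon$. The upper bound uses only first-order queries.*

*Proof.* Note that $\bar n\ge2$. Apply Theorem 1(i) in dimension $\bar n$, with $\Gamma=1$, $Q=2q\bar n$ and $\lfloor m/2\rfloor$ residuals. Use the components $\pm r_i$, repeat one of them if $m$ is odd, and let them be independent of the other $n-\bar n$ variables. By Remark 1, a method with $\bar n-2$ iterations becomes an $(\bar n-2,Q)$-method.

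The rescaled function $f(\sqrt{2\bar n}\,x)/(2\sqrt{2\bar n})$ belongs to $\mathcal A$. On it, the error of the method exceeds

$$\frac1{2\sqrt{2\bar n}}\Big(\frac1{2\bar n}-\frac1{4\bar n}\Big)>\frac1{12\,\bar n^{3/2}}\ge\varepsilon.$$

This proves the lower bound. The upper bound $n$ follows as in Case 3 above.

For the other upper bound we use [13, Theorem 1.2]. It states that an $\varepsilon$-saddle point of a bilinear game between the Euclidean unit ball and the simplex, whose matrix has rows of norm at most $1$, can be found deterministically with $\tilde O(\varepsilon^{-2/3})$ products with the matrix and its transpose.

For a level $l$, consider the game with the rows

$$\frac{(a_i,\ b_i-l)}{\sqrt{1+(b_i-l)^2}}\quad(i\in I)\qquad\text{and}\qquad(0,-1).$$

One iteration provides a product with this matrix and one with its transpose. Suppose that $l\ge f^*+\varepsilon/2$, and let $x^*$ be a minimizer in the unit ball. Then $b_i-l\le1$, and every payoff at $(x^*,1)/\sqrt2$ is at most $-\varepsilon/7$. Indeed, if $|b_i-l|\le2$, the payoff is at most $-\varepsilon/(2\sqrt{10})$. If $l-b_i>2$, it is at most $-1/\sqrt{10}$.

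An $(\varepsilon/8)$-saddle point therefore yields $(y,t)$ with all payoffs negative. This condition can be tested with one query, and it implies $t>0$ and $f(y/t)<l$. So for every $l$ we either find a point with value below $l$ or learn that $l<f^*+\varepsilon/2$. Bisection on $[f(0)-1,f(0)]$ finishes after $O(\log(1/\varepsilon))$ games. ∎

In particular, for $\varepsilon\le\min\{1/40,\,n^{-3/2}/12\}$ and $m\ge C_{p,q}n^{6p+2}$, the optimal number of iterations is $n-1$ or $n$.

## 6. The role of determinism

The next proposition shows that Theorem 1 fails for randomized methods. Its ingredients are known: Clarkson's reweighting [19], and the random projections used to approximate John ellipsoids in [20].

**Proposition 2.** *Let $m\ge2$. There is a randomized method for (1.2) that makes $O(\log^2m)$ value queries and $O(\log m)$ derivative queries of order two, and that satisfies $f(\hat x)\le4\sqrt{n+1}\,f^*$ with probability at least $2/3$.*

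*Proof.* Let $\bar a_i=(a_i,b_i)$, and start with $w_i=1$. In each round, two derivative queries give

$$M=\frac{\sum_iw_i\bar a_i\bar a_i^T}{\sum_iw_i}.$$

The scores $\tau_i=\bar a_i^TM^\dagger\bar a_i$ have weighted mean at most $n+1$. For a standard Gaussian vector $g$, one value query gives all the numbers $\langle\bar a_i,(M^\dagger)^{1/2}g\rangle$, which are centered normal with variances $\tau_i$. By the chi-square tail bound, $O(\log m)$ queries per round estimate all scores within a factor $2$, simultaneously in $O(\log m)$ rounds, with probability at least $2/3$. Assume this event.

Double $w_i$ whenever its estimated score exceeds $8(n+1)$. The doubled rows have $\tau_i>4(n+1)$, so they carry at most a quarter of the total weight. After $k$ rounds, the total weight is at most $m(5/4)^k$. Choose $k=O(\log m)$ with $2^k>m(5/4)^k$. Then every row is left undoubled in some round, in which $\tau_i\le16(n+1)$.

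Let $M_j$ be the matrix of round $j$, and put $G(x)=\max_j(x,1)^TM_j(x,1)$. The Cauchy–Schwarz inequality gives

$$G(x)\le f(x)^2\le16(n+1)\,G(x).$$

The method outputs a minimizer of $G$. ∎

**Remark 3.** Let $p=2$ and $m=\lceil Cn^{16}\rceil$, with $C$ large, and allow $O(n)$ derivative queries. By Theorem 1(ii), a deterministic method needs $n$ value queries to guarantee the ratio $4\sqrt{n+1}$. By Proposition 2, a randomized method needs only $O(\log^2n)$.

## 7. Conclusion

For linear Chebyshev problems with sufficiently many residuals, no deterministic choice of smoothing function, truncation rule or step guarantees a ratio independent of $m$ before all components have been evaluated at $n$ points besides the initial one. This remains true with exact derivatives of any fixed order, as long as the number of derivative queries is fixed. For fewer points, the optimal dependence of the ratio on $m$ has been determined. For normalized affine problems with polynomially many components, higher derivatives improve the deterministic iteration complexity of first-order methods by at most logarithmic factors.

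The polynomial $m_0$ has not been optimized. Some lower bound on $m$ is necessary, since interior-point methods use $O(\sqrt m\log(1/\varepsilon))$ Newton steps up to initialization [21]. The smallest admissible $m_0$ and the randomized complexity in this model remain open.

## References

1. X. Li, An entropy-based aggregate method for minimax optimization, *Eng. Optim.*, **18** (1992), 277–285.
2. E. Polak, J. O. Royset, R. S. Womersley, Algorithms with adaptive smoothing for finite minimax problems, *J. Optim. Theory Appl.*, **119** (2003), 459–484.
3. Y. Xiao, B. Yu, A truncated aggregate smoothing Newton method for minimax problems, *Appl. Math. Comput.*, **216** (2010), 1868–1879.
4. A. M. Bagirov, A. Al Nuaimat, N. Sultanova, Hyperbolic smoothing function method for minimax problems, *Optimization*, **62** (2013), 759–782.
5. W. Zhao, L. Tang, A truncated hyperbolic smoothing Newton method for finite minimax problems, AIMS Press, 2026.
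6. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.*, **113** (2008), 1–14.
7. X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, in *Proc. STOC*, 2022. arXiv:2201.02186.
8. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
9. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, in *Proc. NeurIPS*, 2020. arXiv:2003.08078.
10. Y. Arjevani, O. Shamir, Oracle complexity of second-order methods for finite-sum problems, in *Proc. ICML*, 2017.
11. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, in *Proc. COLT*, 2021. arXiv:2105.01778.
12. G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.
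13. I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, 2026. arXiv:2601.02347.
14. W. Wu, C. Fang, Randomized matvec lower bounds for simplex-based matrix games, 2026. arXiv:2610.02095.
15. I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in *Proc. FOCS*, 2017.
16. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, in *Proc. ITCS*, 2015.
17. A. Bondarenko, D. Radchenko, M. Viazovska, Optimal asymptotic bounds for spherical designs, *Ann. Math.*, **178** (2013), 443–452.
18. G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.
19. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, **42** (1995), 488–499.
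20. M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang, A near-optimal algorithm for approximating the John ellipsoid, in *Proc. COLT*, 2019.
21. J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Program.*, **40** (1988), 59–93.
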